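\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmax}{argmax}
\def\R{\mathbb R}
\def\x{\mathbf x}
\def\V{\mathcal V}
\def\mR{\mathsf R}

\begin{document}
\title{A Completion-of-Squares Proof of Optimal Role Assignment for Multiplayer Reach-Avoid Differential Games in 3D Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article considers the game of Agasti, Reddy and Bhikkaji in which $n$ pursuers guard a point against $m\le n$ evaders, under a one-to-one assignment that is fixed and known from the start. A short, self-contained proof is given of their description of the winning regions, the Value and the optimal strategies. For a pursuer at least as fast as its evader, the rate of change of the candidate Value is a difference of two squares, one controlled by each player. This gives the Hamilton-Jacobi-Isaacs equation on both sides of the barrier. A companion inequality gives termination when the pursuer is strictly faster. Two clauses of the original Value theorems are false as printed and are proved in corrected form. Differentiability requires the exclusion of pairwise barriers and of certain ties. An evader that loses to an equally fast pursuer should keep its initial aim, because its feedback law can fail.
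\end{abstract}

\section{Introduction}
In a multiplayer reach-avoid differential game (MRADG), \emph{evaders} try to arrive at a target and \emph{pursuers} try to stop them. The Game of Kind (GoK) asks which team wins. The Game of Degree (GoD) asks for the Value and for strategies that secure it, and is usually approached through the Hamilton-Jacobi-Isaacs equation (HJI-PDE) \cite{isaacs}.

Agasti, Reddy and Bhikkaji \cite{arb} treat a point target in 3D space and players of arbitrary speeds. Their main result, Theorems 5 and 6 of \cite{arb}, expresses the Value as a sum of one-versus-one (\texttt{1v1}) Values over an assignment found by linear programming. It rests on their solution of the GoK, Theorems 3 and 4. The proof obtains straight trajectories from the costate equations, locates the interception point by a Lagrange multiplier, and then computes and compares the norms of two gradients. The Value for equal speeds is taken from Garcia et al.\ \cite{garcia}. Optimality is inferred from the HJI-PDE, without a proof that play terminates.

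Several other arguments address the \texttt{1v1} game, often for more general targets. For a faster pursuer, Lee and Bakolas \cite{lee} compute the gradient by Danskin's theorem and substitute it in the HJI-PDE, while Yan et al.\ \cite{yan} and Fu and Liu \cite{fu} use the optimization problem that defines the interception point. Dorothy et al.\ \cite{dorothy} give a short Lyapunov argument for a different, $\varepsilon$-optimal feedback. Petrosyan's parallel pursuit (see \cite{azamov}) is exactly optimal, and Zhao and Ji \cite{zhao} cover equal speeds in this way, but the pursuer must see the evader's current velocity. Ivanov and Koshkin \cite{ivanov} use positions only, but need a positive capture radius.

\subsubsection*{Contributions}
We prove Theorems 3--6 of \cite{arb}, under Assumption \ref{as:1} and with the corrections listed below. The only outside result used, beyond elementary analysis, is Birkhoff's theorem.
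\begin{enumerate}
\item Lemma \ref{lem:squares} obtains the HJI-PDE and the feedback laws from one identity. It holds in both winning regions, for a faster or an equally fast pursuer.
\item Lemma \ref{lem:progress} and Theorem \ref{thm:1v1} turn this into guarantees against every opponent. They supply two steps left open in \cite{arb}: capture in finite time by a faster pursuer in its winning region, and the victory of a faster evader.
\item Theorems \ref{thm:gok} and \ref{thm:god} solve the multiplayer GoK and GoD by adding these guarantees.
\end{enumerate}

\subsubsection*{Novelty and Differences with Existing Literature}
\begin{enumerate}
\item We never differentiate the formula for the capture distance. We differentiate the quadratic equation satisfied by the interception point, and the optimal velocities appear as its coefficients. No costates, multipliers, norm computations or verification theorem are needed. Nothing is divided by the difference of the speeds, so equal speeds need no separate HJI calculation.
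\item The aiming rule is due to Isaacs \cite{isaacs}, and the assignment scheme to \cite{arb}. Differentiating an active constraint is the envelope idea behind \cite{yan,fu}, and completing squares is standard in linear-quadratic games \cite{basar}. The evader's straight run is classical, and its sidestep is modeled on Besicovitch's lion-and-man strategy (see \cite{blw}). What appears to be new is the pair of relations \eqref{eq:squares} and \eqref{eq:progress}, and the short proof they permit.
\item Two clauses of the Value theorems in \cite{arb} must be corrected. The Value can jump away from the dispersal surfaces named there (Examples \ref{ex:P} and \ref{ex:E}), and the evader's feedback can fail at equal speeds (Example \ref{ex:equal}). Two smaller adjustments concern the GoK. A tied linear program also has fractional solutions, and an equally fast pursuer can protect the target but cannot force capture.
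\end{enumerate}

\subsubsection*{Organization}
Section \ref{sec:prelim} fixes the rules. Sections \ref{sec:1v1} and \ref{sec:multi} solve the \texttt{1v1} and multiplayer games. Section \ref{sec:num} contains the counterexamples, and Section \ref{sec:conc} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
The target is the origin of $\R^3$. Evader $E_i$, $1\le i\le m$, and pursuer $P_j$, $1\le j\le n$, have positions $e_i$ and $p_j$, which together form the state $\x$. The dynamics are
\[
\dot e_i=u_i,\quad \dot p_j=v_j,\quad |u_i|=U_i>0,\quad |v_j|=V_j>0,
\]
with measurable controls. Put $\alpha_{ij}=U_i/V_j$. The pursuer team assigns one pursuer to each evader, and we drop the indices when discussing one pair.

\subsubsection*{Termination criterion}
A pair is \emph{live} if $e\ne0$ and $e\ne p$. An assigned pair stops at the first time $t_f\le\infty$ at which it is not live. Its evader wins if $t_f<\infty$ and $e(t_f)=0$. As in \cite{arb}, this includes simultaneous arrival. Otherwise its pursuer wins. Endless play is thus counted for the pursuer, as in \cite{ivanov}. Some such convention is needed, since an equally fast evader can always flee. It does not affect the results for faster pursuers, who will win by actual capture.

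\subsubsection*{Game of Kind and Game of Degree}
A strategy selects velocities from the positions observed so far. It \emph{guarantees} an outcome if that outcome occurs against every control of the opponent. The region $\mR_P$ consists of the states from which the pursuers can guarantee to win every pair, and $\mR_E$ of those from which the evaders can guarantee to win at least one.

The payoff of a pair, which the pursuer maximizes, is
\[
g=\begin{cases}-|p(t_f)|&\text{if the evader wins},\\
\liminf_{t\uparrow t_f}|e(t)|&\text{otherwise}.\end{cases}
\]
After a capture, the second line is the distance from the capture point to the target. The team payoff adds the pair payoffs, as detailed in Section \ref{sec:god}. A number is the \emph{Value} $\V(\x)$ if the pursuers can guarantee at least that payoff and the evaders at most that payoff. Strategies that do so are \emph{optimal}. The HJI-PDE is
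\begin{equation}\label{eq:hji}
\min_{u}\max_{v}\,\langle\nabla\V(\x),(u,v)\rangle=0 .
\end{equation}

\section{1 versus 1 Differential Game}\label{sec:1v1}
Consider a live pair with $\alpha\le1$, and set
\begin{gather*}
k=1-\alpha^2,\qquad c=e-\alpha^2p,\qquad r=|e-p|,\\
B=|e|^2-\alpha^2|p|^2 .
\end{gather*}
The evader can be at a point $y$ strictly before the pursuer exactly when the convex function
\[
q(y)=|y-e|^2-\alpha^2|y-p|^2=k|y|^2-2\langle c,y\rangle+B
\]
is negative. Expanding the squares gives
\begin{equation}\label{eq:disc}
|c|^2-\alpha^2r^2=kB,
\end{equation}
so $\nu=c/|c|$ is defined whenever $B\ge0$. The candidate Value $w$ and the aim point $I$ are
\begin{equation}\label{eq:w}
\begin{aligned}
w&=\frac{B}{|c|+\alpha r},& I&=w\nu&&\text{if }B>0,\\
w&=\frac{|e|}{\alpha}-|p|,& I&=0&&\text{if }B\le0.
\end{aligned}
\end{equation}
Both expressions for $w$ have the sign of $B$. Hence they match on the \emph{barrier} $B=0$, and $w$ and $I$ are locally Lipschitz on live states.

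Let $B>0$. By \eqref{eq:disc}, $kw=|c|-\alpha r$, and therefore
\begin{equation}\label{eq:two}
q(I)=w(kw-2|c|)+B=0,\qquad c-kI=\alpha r\nu .
\end{equation}
For $\alpha<1$ we recover $w=|c|/k-\alpha r/k$, the expression $R_c-r_c$ of \cite{arb}. For $\alpha=1$, $w$ is the distance from the target to the plane bisecting $e$ and $p$.

The aim point differs from both $e$ and $p$. For $B>0$ this follows from $|I-e|=\alpha|I-p|$ and $e\ne p$, and for $B\le0$ from $\alpha|p|\ge|e|>0$. So the feedback laws
\begin{equation}\label{eq:fb}
u^*=U\frac{I-e}{|I-e|},\qquad v^*=V\frac{I-p}{|I-p|}
\end{equation}
are locally Lipschitz. Each determines a unique motion up to $t_f$ against any control of the opponent.

\begin{lemma}[Difference of squares]\label{lem:squares}
At a live state with $\alpha\le1$, the applicable branch of $w$ in \eqref{eq:w} is smooth, and there is $\lambda>0$ such that
\begin{equation}\label{eq:grad}
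\nabla_ew=-\lambda u^*,\qquad\nabla_pw=\lambda\alpha^2v^* .
\end{equation}
For all velocities with $|u|=U$ and $|v|=V$,
\begin{equation}\label{eq:squares}
\dot w=\frac\lambda2\Big(|u-u^*|^2-\alpha^2|v-v^*|^2\Big).
\end{equation}
In particular, this branch satisfies \eqref{eq:hji}, with $(u^*,v^*)$ as the saddle point of the Hamiltonian.
\end{lemma}
\begin{proof}
The norms occurring in the branch are nonzero, so it is smooth. If $B\le0$, then \eqref{eq:grad} holds with $\lambda=1/(\alpha U)$ by inspection.

If $B>0$, then $q(I)=0$ says that $I-e=Tu^*$ and $I-p=Tv^*$ with the same $T>0$. Differentiate $q(I)=0$ along an arbitrary variation of $(e,p)$. By \eqref{eq:two} and $\langle\nu,\dot I\rangle=\dot w$,
\begin{align*}
0&=\langle kI-c,\dot I\rangle-\langle I-e,\dot e\rangle+\alpha^2\langle I-p,\dot p\rangle\\
&=-\alpha r\dot w-T\langle u^*,\dot e\rangle+T\alpha^2\langle v^*,\dot p\rangle .
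\end{align*}
This is \eqref{eq:grad} with $\lambda=T/(\alpha r)$. Expanding the squares in \eqref{eq:squares} and using $U=\alpha V$ gives the rest.
\end{proof}

By \eqref{eq:grad}, the laws \eqref{eq:fb} are the normalized-gradient strategies of \cite{arb}. The next lemma shows that the first square in \eqref{eq:squares} also controls the evader's distance from the target.

\begin{lemma}[Progress]\label{lem:progress}
At a live state with $\alpha\le1$ we have $w\le|e|$. If $B>0$, then
\begin{equation}\label{eq:progress}
\frac{d}{dt}|e|\le\frac\lambda2|u-u^*|^2-\delta,\qquad \delta:=U\,\frac{1-\alpha}{1+\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $B>0$, so that $\alpha|p|<|e|$. Then $B=\langle c,e\rangle+\alpha^2\langle p,e-p\rangle\le(|c|+\alpha r)|e|$, which is $w\le|e|$.

Since $c-kI=T(\alpha^2v^*-u^*)$, \eqref{eq:two} gives $\nu+\lambda u^*=\lambda\alpha^2v^*$. Taking norms yields $|\nu+\lambda u^*|=\lambda\alpha U$ and $1\le\lambda(1+\alpha)U$. With $\hat e=e/|e|$,
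\[
T\langle\nu-\hat e,u^*\rangle=\langle\nu-\hat e,I-e\rangle=(w+|e|)(1-\langle\nu,\hat e\rangle)\ge0,
\]
so $|\hat e+\lambda u^*|\le|\nu+\lambda u^*|=\lambda\alpha U$. Hence
\[
\langle\hat e,u\rangle\le\lambda\alpha U^2-\lambda\langle u^*,u\rangle=\frac\lambda2|u-u^*|^2-\lambda(1-\alpha)U^2,
\]
and $\lambda(1-\alpha)U^2\ge\delta$.
\end{proof}

A subscript $0$ denotes an initial value. In the \emph{straight run}, the evader goes straight to $I_0$ and from there straight to the origin.

\begin{theorem}[\texttt{1v1} game]\label{thm:1v1}
Let the pair be live initially.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha\le1$, then $v^*$ guarantees $g\ge w_0$. It wins if $B_0>0$, and if also $\alpha<1$ it captures by time $(|e_0|-w_0)/\delta$.
\item If $\alpha\le1$, the straight run guarantees $g\le w_0$, and it wins if $B_0\le0$. The same holds for $u^*$, unless $\alpha=1$ and $B_0>0$.
\item If $\alpha>1$, the evader can guarantee a win.
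\end{enumerate}
Thus the pursuer wins exactly when $\alpha\le1$ and $B_0>0$, and the Value is $w_0$ whenever $\alpha\le1$.
\end{theorem}
\begin{proof}
By \eqref{eq:squares}, $w$ is nondecreasing under $v^*$ and nonincreasing under $u^*$ on every time interval where $w\ne0$. As $w$ is continuous, the same is true on all of $[0,t_f)$.

(i) Under $v^*$ we have $w_0\le w(t)\le|e(t)|$. So the pursuer wins if $B_0>0$, and $g\ge w_0$ whenever $g=\liminf|e(t)|$. The only other case is $e(t_f)=0\ne p(t_f)$, where $w(t)\to g$ by \eqref{eq:w}. If $B_0>0$, then $B$ stays positive, and subtracting \eqref{eq:squares} from \eqref{eq:progress} gives
\[
\frac{d}{dt}\big(|e|-w\big)\le-\delta .
\]
Since $|e|-w\ge0$, the bound on the capture time follows.

(ii) The convex function $q_0$ satisfies $q_0(e_0)<0$ and $q_0(I_0)\le0$. It is therefore negative on the segment $[e_0,I_0)$, so the straight run reaches $I_0$. If $B_0>0$, play ends within distance $|I_0|=w_0$ of the origin, and $g\le w_0$. If $B_0\le0$, the evader wins at time $|e_0|/U$, when $|p|\ge|p_0|-|e_0|/\alpha=-w_0$. In this case $|e|/\alpha-|p|$ never increases, so $I$ stays at $0$ and the run coincides with $u^*$.

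Now let $\alpha<1$ and $u=u^*$. Then $|e|$ falls at rate at least $\delta>0$, by \eqref{eq:progress} where $B>0$ and directly where $B\le0$. So $t_f<\infty$. With its first branch written as $(|c|-\alpha r)/k$, the function $w$ is continuous on $\R^6$ and equals $g$ at terminal states. Hence $g=w(t_f)\le w_0$.

(iii) Fix $s\in(V,U)$ and put $h=\sqrt{U^2-s^2}$. Choose a unit vector $\tau\perp e_0$ with $\langle\tau,p_0\rangle\le0$, and hold $u=s\tau-he_0/|e_0|$ for the time $h|e_0|/U^2$. No capture occurs, because $\langle\tau,e-p\rangle\ge(s-V)t>0$ for $t>0$. At the end of this leg, $|e|=(s/U)|e_0|$. Repeat from the new state. The distances and the durations decrease geometrically, so the evader reaches the origin in finite time.
\end{proof}

\begin{remark}
The \texttt{1v1} discussion in \cite{arb} awards the case $\alpha>1$, $B>0$ to the pursuer, while the multiplayer weights there award it to the evader. Part (iii) shows that the weights are right.
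\end{remark}

\section{Multiplayer Differential Game}\label{sec:multi}
We work under the following rules.
\begin{assumption}\label{as:1}
\begin{enumerate}[label=(\roman*)]
\item We have $n\ge m$. Distinct evaders are assigned distinct pursuers, and only the assigned pursuer can capture an evader.
\item The pursuers choose the assignment at time $0$ and keep it. The evaders know it.
\item Initially $e_i\ne0$ and $e_i\ne p_j$ for all $i,j$.
\end{enumerate}
\end{assumption}
Items (i) and (ii) are the setting of \cite{arb}, where each evader's strategy is computed from the position of its assigned pursuer. Item (iii) says that no pair has finished before play begins.

Let $\Sigma$ be the set of assignments, each viewed as a set of pairs $ij$ or as an $m\times n$ zero-one matrix. Call $ij$ \emph{defended} if $\alpha_{ij}\le1$ and $B_{ij}>0$. For a constant $L>0$, the weights of \cite{arb} are
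\[
a_{ij}=\begin{cases}w_{ij}&ij\text{ defended},\\-L&\text{otherwise},\end{cases}\quad
b_{ij}=\begin{cases}w_{ij}&\alpha_{ij}\le1,\\-L&\text{otherwise}.\end{cases}
\]
Set
\begin{align*}
\Psi(\x,\mu)&=\sum_{i,j}a_{ij}\mu_{ij},&\Gamma^\star(\x)&=\argmax_{\mu\in\Sigma}\Psi(\x,\mu),\\
W(\x,\mu)&=\sum_{i,j}b_{ij}\mu_{ij},&\Theta^\star(\x)&=\argmax_{\mu\in\Gamma^\star(\x)}W(\x,\mu),
\end{align*}
and $L^\star(\x)=\sum_i\max_j\max(a_{ij},0)$. The associated linear program is
\begin{equation}\label{eq:lp}
\max\{\Psi(\x,\gamma):\ \gamma\ge0,\ \gamma\mathbf 1_n=\mathbf 1_m,\ \gamma^{\mathsf T}\mathbf 1_m\le\mathbf 1_n\}.
\end{equation}

\subsection{Game of Kind}
\begin{theorem}[Winning regions]\label{thm:gok}
Let Assumption \ref{as:1} hold and $L>L^\star(\x)$. The solution set of \eqref{eq:lp} is the convex hull of $\Gamma^\star(\x)$. Every $\gamma^\star\in\Gamma^\star(\x)$ minimizes the number of evaders that can force their way to the target. For any such $\gamma^\star$, we have $\x\in\mR_P$ if $\min_{ij\in\gamma^\star}a_{ij}>0$, and $\x\in\mR_E$ otherwise.
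\end{theorem}
\begin{proof}
A feasible $\gamma$ becomes doubly stochastic when $n-m$ suitable equal rows are appended. By Birkhoff's theorem \cite{birkhoff}, every doubly stochastic matrix is a convex combination of permutation matrices. So the feasible set is the convex hull of $\Sigma$, and the first claim follows by linearity.

By Theorem \ref{thm:1v1}, the number of evaders that can force arrival under $\mu\in\Sigma$ is the number $\ell(\mu)$ of its undefended pairs, and the pursuers can stop all the others. Now
\[
0\le\Psi(\x,\mu)+L\,\ell(\mu)\le L^\star(\x)<L,
\]
so a maximizer of $\Psi$ minimizes $\ell$. Finally, $\ell(\gamma^\star)=0$ exactly when all the weights $a_{ij}$ on $\gamma^\star$ are positive.
\end{proof}

\subsection{Game of Degree}\label{sec:god}
As in \cite{arb}, the GoK has priority over the GoD. In $\mR_P$ the pursuers may use any assignment that wins the GoK. In $\mR_E$ they may use any member of $\Gamma^\star(\x)$, so they first minimize the number of arrivals and then maximize the total capture distance. The team payoff is $\sum_{ij\in\mu}g_{ij}$, except that a pair with $\alpha_{ij}>1$ is charged $-L$. This is the scoring of Example 2 and of the Value matrix in \cite{arb}.

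\begin{definition}
A state $\x$ is \emph{regular} if $\Theta^\star(\x)$ has one element, all members of $\Gamma^\star(\x)$ have the same defended pairs, and $B_{ij}\ne0$ whenever $\alpha_{ij}\le1$.
\end{definition}
In $\mR_P$ this says that \eqref{eq:lp} has a unique solution and that $\x$ lies on no pairwise barrier.

\begin{theorem}[Value in both winning regions]\label{thm:god}
Let Assumption \ref{as:1} hold, $L>L^\star(\x)$ and $\theta^\star\in\Theta^\star(\x)$.
\begin{enumerate}[label=(\roman*)]
\item The Value is $\V(\x)=W(\x,\theta^\star)$, which equals $\sum_{ij\in\theta^\star}w_{ij}$ if $\theta^\star$ has no pair with $\alpha_{ij}>1$. If $\x\in\mR_P$, then $\Theta^\star(\x)=\Gamma^\star(\x)$ and $\V(\x)=\Psi(\x,\theta^\star)$.
\item It is optimal for the pursuers to choose $\theta^\star$, and for each assigned pair with $\alpha_{ij}\le1$ to use \eqref{eq:fb}. The one exception is that the evader of an initially defended pair with $\alpha_{ij}=1$ uses the straight run.
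\item The function $W(\cdot,\theta^\star)$, with each $w_{ij}$ given by the branch that applies at $\x$, is smooth near $\x$. It satisfies \eqref{eq:hji} at $\x$, with the laws \eqref{eq:fb} attaining the min-max. If $\x$ is regular, $\V$ equals this function near $\x$, so $\V$ is smooth and solves the HJI-PDE there.
\end{enumerate}
\end{theorem}
\begin{proof}
Once $\mu$ is fixed, the pairs do not interact. Adding the guarantees of Theorem \ref{thm:1v1}, each team secures $W(\x,\mu)$ with the strategies in (ii). So the Value is the maximum of $W(\x,\cdot)$ over the permitted assignments. In $\mR_E$, $\theta^\star$ attains it by definition. In $\mR_P$, the permitted assignments are those with $\ell=0$. On them $W=\Psi$, and they include $\Gamma^\star(\x)$ by Theorem \ref{thm:gok}. This proves (i) and (ii).

Smoothness in (iii) comes from Lemma \ref{lem:squares}. Summing \eqref{eq:squares} over the pairs of $\theta^\star$ with $\alpha_{ij}\le1$ gives
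\[
\dot W=\sum\frac{\lambda_{ij}}2\Big(|u_i-u_i^*|^2-\alpha_{ij}^2|v_j-v_j^*|^2\Big),
\]
whose min-max is $0$ and is attained at \eqref{eq:fb}.

Near a regular $\x$, the defended pairs do not change, all weights are continuous, and $L>L^\star$ persists. No new assignment enters $\Gamma^\star$, by continuity. None leaves, since its members have the same defended pairs and hence the same $\Psi$. So $\Gamma^\star$ is locally constant, and $\theta^\star$ remains the strict maximizer of $W$ on it.
\end{proof}

\begin{remark}
Theorem \ref{thm:gok} corresponds to Theorems 3 and 4 of \cite{arb}, and Theorem \ref{thm:god} to Theorems 5 and 6. The lower bound on $L$ assumed in the last of these implies $L>L^\star(\x)$. The costs displayed in Section II of \cite{arb} score a pair by $\max(g,0)$ in $\mR_P$ and by $\min(g,0)$ in $\mR_E$. Both are nondecreasing in $g$, so Theorem \ref{thm:1v1} covers them too, with $w$ truncated in the same way.
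\end{remark}

\section{Numerical Illustrations}\label{sec:num}
These examples are not used in the proofs. They show that the qualifications in Theorem \ref{thm:god} cannot be dropped. In the first two, $U_i=1$, $V_j=2$, $L=20$, and the players start on a line through the target, so positions are real numbers. For $e>0$ and $B>0$, \eqref{eq:w} becomes $w=\min\{(2e+p)/3,\ 2e-p\}$. Also $w(-e,-p)=w(e,p)$.

\begin{example}[A jump in $\mR_P$]\label{ex:P}
Let $(e_1,e_2)=(10,-2-\varepsilon)$ and $(p_1,p_2)=(-4,2)$, with $\varepsilon\ge0$ small. Then
\[
(w_{ij})=\begin{bmatrix}16/3&22/3\\2\varepsilon&(2+2\varepsilon)/3\end{bmatrix}.
\]
At $\varepsilon=0$ the pair $21$ lies on its barrier and is undefended. The linear program has the unique solution $\{11,22\}$, and $\V=6$. For $\varepsilon>0$ the assignment $\{12,21\}$ also wins, and $\V=22/3+2\varepsilon$. So uniqueness in \eqref{eq:lp} does not even imply continuity of the Value.
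\end{example}

\begin{example}[A jump in $\mR_E$]\label{ex:E}
Let $(e_1,e_2)=(4,-1/4)$ and $(p_1,p_2)=(1,5+\varepsilon)$, with $\varepsilon\ge0$ small. No pair lies on its barrier, and
\[
(w_{ij})=\begin{bmatrix}3&3-\varepsilon\\-1/2&-9/2-\varepsilon\end{bmatrix}.
\]
At $\varepsilon=0$ both assignments belong to $\Gamma^\star$, the only member of $\Theta^\star$ is $\{12,21\}$, and $\V=5/2$. For $\varepsilon>0$ the only member of $\Gamma^\star$ is $\{11,22\}$, and $\V=-3/2-\varepsilon$. So uniqueness in $\Theta^\star$ does not imply continuity either.
\end{example}

\begin{example}[Equal speeds]\label{ex:equal}
Let $U=V=1$ and $d(t)=(\cos t,\sin t,0)$. We construct a motion with $\dot e=u^*$ and $e-p=\eta^2d$ for a scalar function $\eta$. While the pair is live and $w>0$, such a motion has
\[
w=\langle e,d\rangle-\eta^2/2,\qquad u^*=(wd-e)/T,
\]
where $T=|wd-e|$. Since $\langle u^*,d\rangle=-\eta^2/(2T)$, the requirement $|\dot p|=1$ reduces to
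\[
4\dot\eta^2+2\eta\dot\eta/T+\eta^2=2\langle u^*,\dot d\rangle .
\]
These formulas are smooth near $t=0$, $e=(1,-1,0)$, $\eta=0$. At that point $w=T=1$, and the last equation has the simple root $\dot\eta=-1/\sqrt2$. Following this root gives a smooth differential equation for $(e,\eta)$, which we solve backward for a short time. The result is a play that starts at a live state with $w_0$ as close to $1$ as we wish. The evader uses $u^*$ throughout, yet is captured at distance $\sqrt2>w_0$ from the target.
\end{example}

\section{Conclusion and Future Work}\label{sec:conc}
With a fixed and known one-to-one assignment, the solution of the MRADG comes from the identity \eqref{eq:squares}, the inequality \eqref{eq:progress} and two elementary evader maneuvers. Two questions are left aside. The first is the Value of a pair whose evader is faster, which could replace the charge $-L$. The second is the game in which the assignment is hidden from the evaders or may be revised, so that the pairs no longer separate.

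\end{document}
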